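# Concentration of the Langevin Algorithm Without a Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

The Langevin Algorithm alternates a gradient step with Gaussian noise. Altschuler and Talwar showed that its stationary distribution is sub-exponential when the potential is convex and $M$-smooth and the stepsize is at most $1/M$. We ask what remains true when the gradient step is replaced by an arbitrary nonexpansive map. There is then no Gibbs measure to compare with, and the stationary distribution can be far from log-concave.

We show that it is nevertheless log-concave at infinity. Every nonexpansive map has an explicit convex *hidden potential* $V$. A stationary distribution exists if and only if $V$ is positive away from the origin, and it then satisfies a large deviation principle with rate function $V$. This determines the exponential decay rate in every norm. For the Langevin Algorithm, these rates equal those of the target at every stepsize below $2/M$, and they can jump at $2/M$. We also prove a dimension-free Borell inequality whose exponent is optimal to within $0.2\%$, and a sharp lower bound on the decay rate in terms of the covariance.

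## 1 Introduction

Given a convex, $M$-smooth potential $f:\mathbb R^d\to\mathbb R$, the Langevin Algorithm samples approximately from $\pi\propto e^{-f}$ by running
$$X_{t+1}=T(X_t)+Z_t,\qquad Z_t\sim\mathcal N(0,2\eta I_d)\ \text{ independent},\tag{1.1}$$
with $T(x)=x-\eta\nabla f(x)$. For $\eta\le 1/M$, Altschuler and Talwar [1] proved that the stationary distribution $\pi_\eta$ is sub-exponential.

Their Lyapunov function is a rotation-invariant moment generating function (MGF), so it sees the gradient step only through $\|T(x)\|$. The inward drift comes from a separate fact about $\pi$: an integrable log-concave density decays exponentially.

Many instances of (1.1) have a nonexpansive $T$ but no such source of drift. Noisy proximal methods for min-max problems have no potential, and neither do general private fixed-point iterations [8, 11]. At the critical stepsize $\eta=2/M$ there is a potential, but gradient descent can oscillate without decreasing it. This suggests the question:

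*What determines the tails when there is no potential?*

**Contributions.** In §3 we construct a convex, positively homogeneous function $V$ from $T$ alone. In §4 we show that (1.1) has a stationary distribution exactly when $V>0$ on the unit sphere. In that case the mass near a distant point $ru$ decays like $e^{-rV(u)}$, in the sense of large deviations. In particular, stationarity alone forces sub-exponential tails.

For the Langevin Algorithm with $\eta<2/M$, we obtain $V(u)=\lim_{R\to\infty}f(Ru)/R$. Thus discretization does not change the exponential decay rate in any direction. If $f(x)\ge\beta\|x\|-\alpha$, this improves the rate $\beta/32$ of [1] to $\beta$, and the supremum of such $\beta$ is the exact rate. It also confirms the part of the tightness conjecture in [1, §5.2] that concerns the decay rate.

These results are asymptotic. In §5 we prove a non-asymptotic bound: if a ball of radius $R$ has stationary mass $0.9$, then the concentric ball of radius $R(1+3\log(1/\delta))$ has mass at least $1-\delta$. In §6 we show that the Euclidean decay rate is at least $\|\mathrm{Cov}\|_{\rm op}^{-1/2}$.

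**Techniques.** Along directions where a distant trajectory can persist, $T$ acts asymptotically as a single orthogonal matrix $U$. We average over the group generated by $U$, whereas [1] averages over all rotations. In the frame that rotates with $U$, the iteration converges at large scales to the gradient flow of $V$. This limit is reversible, so its large deviations can be computed by time reversal.

**Related work.** Strict contractions give a log-Sobolev inequality [23]. The closest general result we know is Ollivier's exponential concentration theorem for nonnegatively curved chains [21]. It assumes a locally attracting point and does not identify the decay rate. Roberts and Tweedie [22] give ergodicity and transience criteria for the Langevin Algorithm. Hofmann [14] studies a scalar noisy normal form at the edge of stability. Hong et al. [15] ask whether discretizations preserve large deviation principles in which a parameter of the dynamics tends to a limit, while our dynamics is fixed. Theorem 5.1 is an analogue of Borell's lemma for log-concave measures [5, 18].

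Several ingredients are borrowed. Nonexpansive dynamics is isometric on its limit sets [9], and inequality (3.3) is Fitzpatrick's [12] in different coordinates. A monotone operator is known to resemble, at infinity, the subdifferential of the support function of its range [2]; this is the deterministic picture when $U=I$. The time-reversal computation is from Freidlin–Wentzell theory [13]. Using curvature to upgrade weak concentration follows Milman [20] and Ledoux [17].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal S$ for the unit sphere, and $\Psi$ for the standard normal distribution function. The kernel of (1.1) is $P$. Its density is positive, so there is at most one stationary distribution, which we denote by $\nu$. Constants $C$ may depend on $T,\eta,d$ and other fixed data, and may change between lines.

**Standing assumption.** The map $T:\mathbb R^d\to\mathbb R^d$ is continuous, and for some $c_0\ge0$,
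$$\|Tx-Ty\|^2\le\|x-y\|^2+c_0\qquad\forall x,y.\tag{2.1}$$
Nonexpansive maps are the case $c_0=0$. Note that $\|Tx\|\le\|x\|+C$.

**Gradient flows.** We use the following classical result [6, Chapter III, especially Proposition 3.6 and Theorem 3.6].

**Fact 2.1.** *Let $\varphi:\mathbb R^d\to(-\infty,\infty]$ be convex and lower semicontinuous, let $\varphi(y_0)<\infty$, and let $a\in L^2([0,\tau];\mathbb R^d)$. There is a unique absolutely continuous $y$ with $y(0)=y_0$ and $a-\dot y\in\partial\varphi(y)$ almost everywhere. It has $\dot y\in L^2$, and $\varphi(y)$ is absolutely continuous with derivative $\langle a-\dot y,\dot y\rangle$. It is also the only continuous curve starting at $y_0$ such that*
$$\tfrac12\|y(s')-w\|^2-\tfrac12\|y(s)-w\|^2\le\int_s^{s'}\langle a-p,\,y-w\rangle\tag{2.2}$$
*for all $s\le s'$, all $w$, and all $p\in\partial\varphi(w)$.*

## 3 Hidden potential

**Definition 3.1** (Hidden potential). Let
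$$h(u,u'):=\sup_{x\in\mathbb R^d}\big\{\langle u,x\rangle-\langle u',Tx\rangle\big\}.$$
For an orthogonal matrix $U$, let $G_U$ be the closure of $\{U^t:t\in\mathbb Z\}$, with Haar probability measure $dg$. Set
$$V_U(u):=\frac1\eta\int_{G_U}h(gu,Ugu)\,dg,\qquad V:=\inf_U V_U.$$

The function $h$ is a supremum of linear functions, and $h(u,u')\ge-\langle u',T0\rangle$. Hence each $V_U:\mathbb R^d\to(-\infty,\infty]$ is convex, positively homogeneous, $G_U$-invariant and, by Fatou's lemma, lower semicontinuous.

### 3.1 The rotation at infinity

An infimum of convex functions need not be convex. Here, however, one matrix attains the infimum for every $u$.

Write $T_R(u):=T(Ru)/R$. Let $\mathcal A$ be the set of $u\in\mathcal S$ for which $T_R(u)$ converges to a unit vector as $R\to\infty$, and call the limit $\Theta u$. Since $\|T_Ru-T_Rw\|\le\|u-w\|+\sqrt{c_0}/R$, the set $\mathcal A$ is closed and $\Theta$ is 1-Lipschitz. Moreover,
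$$u,u'\in\mathcal S,\quad h(u,u')<\infty\qquad\Longrightarrow\qquad u\in\mathcal A,\quad\Theta u=u'.\tag{3.1}$$
Indeed, in this case $\langle u',T_Ru\rangle\ge1-h(u,u')/R$, while $\|T_Ru\|\le1+C/R$.

Let $\mathcal K$ be the union of all sets $B\subseteq\mathcal A$ with $\Theta(B)=B$. The closure of such a set has the same property, so $\mathcal K$ is compact and $\Theta(\mathcal K)=\mathcal K$. It may be empty.

**Lemma 3.2** (One rotation suffices). *There is an orthogonal $U$ that equals $\Theta$ on $\mathcal K$ and the identity on $\mathcal K^\perp$. It satisfies $V=V_U$. In particular, $V$ is convex and lower semicontinuous.*

*Proof.* A 1-Lipschitz surjection of a compact metric space onto itself is an isometry [7, Theorem 1.6.15]. Thus $\Theta$ preserves inner products on $\mathcal K$ and extends to an orthogonal map of its span. This gives $U$.

Suppose $V_{U'}(u)<\infty$ for some orthogonal $U'$ and $u\in\mathcal S$. By (3.1), $gu\in\mathcal A$ and $\Theta gu=U'gu$ for almost every $g\in G_{U'}$, and then for every $g$ by continuity. So the orbit $G_{U'}u$ lies in $\mathcal K$, and $U'=U$ on it. For either group, the law of $gu$ is the limit of the empirical measures of the common sequence $U^tu=(U')^tu$. Hence $V_{U'}(u)=V_U(u)$. ∎

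From now on, $U$ is this matrix and $G:=G_U$.

### 3.2 Explicit expressions

For a differentiable convex $f$, its recession function is $f_\infty(u):=\lim_{R\to\infty}f(Ru)/R=\sup_x\langle u,\nabla f(x)\rangle$.

**Lemma 3.3** (Hidden potentials of standard algorithms).

1. *Let $f=f_1+f_2$, where both summands are convex and differentiable, $f_1$ is $M$-smooth, and $f_2$ is Lipschitz. If $T=I-\eta\nabla f$ and $\eta<2/M$, then $V=f_\infty$. If $f$ itself is Lipschitz, this holds for every $\eta>0$.*
2. *If $T=(I+\eta F)^{-1}$ for a maximal monotone operator $F$, then $V(u)=\sup_{p\in\operatorname{range}F}\langle u,p\rangle$.*
3. *If $f$ is convex and $M$-smooth, $\eta=2/M$, and $T=I-\eta\nabla f$, then*
$$V(u)=\frac1{2\eta}\min_{\|u'\|=\|u\|}\big\{h(u,u')+h(u',u)\big\}.$$

*Proof.* In the first two cases there are $c>0$ and $C$ with
$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(x-Tx)-(y-Ty)\|^2+C.\tag{3.2}$$
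For a resolvent, this is firm nonexpansiveness. For a gradient step, put $b_i=\nabla f_i(x)-\nabla f_i(y)$. Cocoercivity of $\nabla f_1$ and monotonicity of $\nabla f_2$ give
$$\|Tx-Ty\|^2\le\|x-y\|^2-\tfrac{2\eta}M\|b_1\|^2+\eta^2\|b_1+b_2\|^2,$$
which implies (3.2) because $b_2$ is bounded and $\eta<2/M$.

Taking $x=Ru$, $y=0$ and $R\to\infty$ in (3.2) shows that $\Theta u=u$ on $\mathcal A$. Thus $U=I$ and $V(u)=\eta^{-1}\sup_x\langle u,x-Tx\rangle$, which gives both formulas.

In the third case, the $T_R$ are nonexpansive gradient fields. A subsequence converges locally uniformly to a nonexpansive gradient field $T_\infty$. The fixed points of $U^{-1}T_\infty$ form a convex set containing $\mathcal K\cup\{0\}$. Hence $U$ agrees with a gradient field on a relatively open subset of $\operatorname{span}\mathcal K$. It follows that $U$ is symmetric, so $U^2=I$. The infimum defining $V$ can therefore be restricted to orthogonal involutions, and any two vectors of equal norm are exchanged by one. ∎

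The averaging matters in general. If $T(x)=Q(x-\eta\nabla f(x))$, with $Q$ orthogonal and $f$ convex and Lipschitz, then $V(u)=\int_{G_Q}f_\infty(gu)\,dg$. For an irrational rotation of the plane, this is radial for every such $f$.

### 3.3 Properties of the hidden potential

Let $\mathcal C:=\{V<\infty\}$, a $G$-invariant convex cone, and let $\operatorname{ri}\mathcal C$ be its relative interior.

**Lemma 3.4** (Averaging). *For $w\in\operatorname{ri}\mathcal C$, uniformly in $g\in G$,*
$$\frac1n\sum_{t<n}h(U^tgw,U^{t+1}gw)\to\eta V(w).$$

*Proof.* Put $H(u)=h(u,Uu)$. If $u\in\mathcal C$, then $H(gu)<\infty$ for almost every $g$. Thus $\mathcal C\cap\{H<\infty\}$ is a dense convex subset of $\mathcal C$, and so contains $\operatorname{ri}\mathcal C$. The convex function $H$ is therefore finite and continuous on the $G$-invariant set $\operatorname{ri}\mathcal C$. The claim follows from equidistribution of $(U^t)$ in $G$. ∎

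Next we relate $V$ to the dissipation $D(x):=\frac12(\|x\|^2-\|Tx\|^2)$. Expanding (2.1) gives
$$D(x)\ge\langle x,y\rangle-\langle Tx,Ty\rangle-D(y)-c_0/2\qquad\forall x,y.\tag{3.3}$$
In particular, $D(x)\ge-C(1+\|x\|)$. A single step may dissipate nothing, but a long trajectory dissipates at rate essentially at least $\eta V$.

**Lemma 3.5** (Dissipation). *Let $W:\mathbb R^d\to\mathbb R$ be continuous and positively homogeneous, with $W<V$ on $\mathcal S$. There is $C$ such that, for every $N$ and every sequence $x_{t+1}=Tx_t+z_t$,*
$$\sum_{t<N}\big(D(x_t)-\eta W(x_t)\big)\ge-C\Big(N+\sum_{t<N}\|z_t\|+\max_{t<N}\|x_t\|\Big).$$

*Proof.* First, we claim that for some $n$, all unit vectors $u_0,\dots,u_n$ satisfy
$$\sum_{t<n}\big(h(u_t,u_{t+1})-\eta W(u_t)\big)>0.\tag{3.4}$$
Otherwise there is a violating chain of every length. By (3.1), each is a $\Theta$-orbit. A weak limit $\mu$ of the empirical measures of $u_0,\dots,u_{n-1}$ is a $\Theta$-invariant probability measure on $\mathcal A$. Its support is mapped onto itself and so lies in $\mathcal K$. Thus $\mu$ is $G$-invariant, and lower semicontinuity of $h$ gives
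$$\eta\int V\,d\mu=\int h(u,\Theta u)\,d\mu\le\eta\int W\,d\mu.$$
This contradicts $W<V$.

Second, fix this $n$ and write $\Xi=1+\sum_{t<n}\|z_t\|$. We claim that $\sum_{t<n}(D-\eta W)(x_t)\ge-C\Xi$. If not, there is a sequence of blocks along which this sum divided by $\Xi$ tends to $-\infty$. Let $R=\|x_0\|$. Every summand is at least $-C(R+\Xi)$, so $R/\Xi\to\infty$. Since the sum is negative, each $D(x_t)$ is $O(R)$.

Pass to a subsequence with $x_t/R\to u_t$ for all $t\le n$. Then $Tx_t/R\to u_{t+1}$, and $D(x_t)/R^2\to0$ shows that all $u_t$ are unit vectors. Dividing (3.3) by $R$, taking the limit, and then optimizing over $y$ gives
$$\liminf D(x_t)/R\ge h(u_t,u_{t+1}).$$
By (3.4), the sum is eventually positive, a contradiction.

Finally, cut $\{0,\dots,N-1\}$ into blocks of length $n$. Fewer than $n$ terms are left over, and each is at least $-C(1+\max_t\|x_t\|)$. ∎

## 4 Exact exponential tails

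In this section we show that $V$ plays the role for $\nu$ that $f$ plays for $\pi$, at the exponential scale. Let $v:=\min_{u\in\mathcal S}V(u)\in(-\infty,\infty]$.

**Theorem 4.1** (The hidden potential determines the tails). *Assume (2.1). The iteration (1.1) has a stationary distribution $\nu$ if and only if $v>0$. In that case, for every open $O$ and closed $F$ in $\mathbb R^d$,*
$$\liminf_{r\to\infty}\frac1r\log\nu(rO)\ge-\inf_OV,\qquad\limsup_{r\to\infty}\frac1r\log\nu(rF)\le-\inf_FV.$$
*Moreover, $\eta v$ is then the worst-case speed at which the noiseless iteration returns from infinity:*
$$\eta v=\lim_{N\to\infty}\frac1N\liminf_{\|x\|\to\infty}\big(\|x\|-\|T^Nx\|\big).\tag{4.1}$$

By homogeneity, every norm $\|\cdot\|_K$ therefore satisfies
$$\lim_{r\to\infty}\frac1r\log\mathbb P_{X\sim\nu}\big[\|X\|_K\ge r\big]=-\min_{\|u\|_K=1}V(u).$$
In particular, the rotation-invariant MGF of [1] is finite for weights $\lambda<v$ and infinite for $\lambda>v$. Where $V=\infty$, the theorem asserts only super-exponential decay.

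The target $\pi$ satisfies the same bounds with rate function $f_\infty$. This follows from $f(z+ru)\le f(z)+rf_\infty(u)$ and $(f(ru)-f(0))/r\uparrow f_\infty(u)$. Lemma 3.3 thus gives the following.

**Corollary 4.2** (No bias in the decay rates). *Let $f$ be convex and $M$-smooth with $\int e^{-f}<\infty$. For every $\eta<2/M$, the distributions $\pi_\eta$ and $\pi$ have the same exponential decay rate in every norm. If $f$ is also Lipschitz, this holds for every $\eta>0$.*

We prove Theorem 4.1 in §4.1 and examine its hypothesis in §4.2.

### 4.1 Proof

**Lemma 4.3** (Existence). *If $v\le0$, there is no stationary distribution. If $v>0$, then (4.1) holds, $\nu$ exists and has an exponential moment, and*
$$\|P^t(0,\cdot)-\nu\|_{\rm TV}\le Ce^{-t/C}.\tag{4.2}$$

*Proof.* Suppose first that $v<\infty$, and let $u\in\mathcal S$ attain it. For each $N$, averaging over $G$ gives a $g$ such that $u_t=U^tgu$ satisfies $\sum_{t<N}h(u_t,u_{t+1})\le\eta Nv$. By the definition of $h$, any sequence $x_{t+1}=Tx_t+z_t$ obeys
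$$\langle u_N,x_N\rangle\ge\langle u_0,x_0\rangle-\eta Nv+\sum_{t<N}\langle u_{t+1},z_t\rangle.$$
If $v\le0$, then $\|X_N\|+\|X_0\|$ is bounded below by a $\mathcal N(0,2\eta N)$ variable for every $N$. This is impossible at stationarity. Taking $z_t=0$ and $x_0=Ru_0$ also gives the upper bound on the speed in (4.1).

Now let $0<v'<v$. Apply Lemma 3.5 with $W=v'\|\cdot\|$ and $z_t=0$, and write $\Delta=\|x\|-\|T^Nx\|$. Since $\|T^Nx\|-CN\le\|T^tx\|\le\|x\|+CN$ for $t\le N$,
$$\|x\|\Delta\ge\tfrac12\big(\|x\|^2-\|T^Nx\|^2\big)\ge\eta v'N(\|x\|-\Delta-CN)-C(N+\|x\|).$$
Hence $\liminf_{\|x\|\to\infty}\Delta\ge\eta v'N-C$, with $C$ independent of $N$. This completes the proof of (4.1).

To restore the noise, start at $X_0=x$ and put $e_t=X_t-T^tx$. By (2.1),
$$\mathbb E\|e_N\|^2\le N(c_0+2\eta d)=:B_N^2,\qquad\|e_N\|\le N\sqrt{c_0}+\sum_{t<N}\|Z_t\|.$$
Fix $N$ with $\eta v'N-C\ge B_N+3$. For small $\lambda>0$, these two bounds give $\mathbb Ee^{\lambda\|e_N\|}\le e^{\lambda(B_N+1)}$ uniformly in $x$. Therefore
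$$\mathbb E\,e^{\lambda\|X_N\|}\le e^{-\lambda}e^{\lambda\|x\|}+C.$$
The transition density is positive and continuous, so compact sets are small. The geometric ergodic theorem [19, Theorem 15.0.1] gives a unique stationary distribution for $P^N$, with an exponential moment and geometric convergence. By uniqueness it is also stationary for $P$. ∎

Assume $v>0$ from now on. Fix $\tau>0$. For $a\in L^2([0,\tau];\mathbb R^d)$, let $y_a$ be the curve from Fact 2.1 with $\varphi=\eta V$ and $y_0=0$.

Given $r>0$, let $N=\lfloor\tau r\rfloor$, $x_0=0$, and $x_{t+1}=Tx_t+z_t$. For $s\in[0,\tau]$ and $t=\lfloor sr\rfloor$, define the trajectory and noise in the rotating frame by
$$y^r(s):=U^{N-t}x_t/r,\qquad a^r(s):=U^{N-t-1}z_t.$$
Note that $y^r(\tau)=x_N/r$. The next lemma is deterministic, and the $z_t$ may depend on $r$.

**Lemma 4.4** (Gradient flow at large scales). *If $a^r\to a$ weakly in $L^2$ along a sequence $r\to\infty$, then $x_N/r\to y_a(\tau)$.*

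*Proof.* The $a^r$ are bounded in $L^2$. Thus $\sum_{t<N}\|z_t\|=O(r)$, and $\|y^r\|\le L$ for some constant $L$.

*Step 1: a variational inequality.* For $j\ge1$, let
$$W_j(x)=\inf_w\{V(w)+j\|x-w\|\}-\|x\|/j.$$
These functions are $G$-invariant, satisfy the hypotheses of Lemma 3.5, and increase to $V$. Also, $W_j(x)\ge j\operatorname{dist}(x,\mathcal C)-\|x\|$.

Fix $w\in\operatorname{ri}\mathcal C$ and put $w_t=U^{t-N}w$. Expanding the squares and using $\|w_{t+1}\|=\|w_t\|$ gives
$$\tfrac12\|x_{t+1}-rw_{t+1}\|^2-\tfrac12\|x_t-rw_t\|^2\le r\,h(w_t,w_{t+1})-D(x_t)+\langle z_t,x_{t+1}-rw_{t+1}\rangle.$$
Sum over $t$, divide by $r^2$, and apply Lemmas 3.4 and 3.5. For fixed $w$ and $j$, uniformly in $s\le s'$,
$$\tfrac12\|y^r(s')-w\|^2-\tfrac12\|y^r(s)-w\|^2\le\int_s^{s'}\Big(\eta V(w)-\eta W_j(y^r)+\langle a^r,\tilde y^r-w\rangle\Big)+o(1),\tag{4.3}$$
where $\tilde y^r(s)=y^r(\min(s+1/r,\tau))$.

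*Step 2: compactness.* By (4.3), $\limsup_r\int_0^\tau W_j(y^r)$ is bounded above independently of $j$. Hence $\int_0^\tau\operatorname{dist}(y^r,\mathcal C)\to0$.

Given $\varepsilon\in(0,1)$, choose a finite set $\mathcal W\subset\operatorname{ri}\mathcal C$ that is $\varepsilon$-dense in $\mathcal C\cap\{\|x\|\le L+1\}$. Let $\kappa\in(0,1)$. For large $r$, every $s$ has some $s_0\in[s-\kappa,s]$ with $\operatorname{dist}(y^r(s_0),\mathcal C)<\varepsilon$; when $s\le\kappa$, take $s_0=0$. Pick $w\in\mathcal W$ within $2\varepsilon$ of $y^r(s_0)$. Then (4.3) with $j=1$ and Cauchy–Schwarz give
$$\|y^r(s')-w\|^2\le4\varepsilon^2+C_\varepsilon\sqrt\kappa+o(1)\qquad\text{for }s_0\le s'\le\min(s+\kappa,\tau).$$
For small $\kappa$ and large $r$, the oscillation of $y^r$ on every interval of length $\kappa$ is thus at most $6\varepsilon$. By the Arzelà–Ascoli argument, every subsequence has a further subsequence along which $y^r$ and $\tilde y^r$ converge uniformly to a continuous $y$ with $y(0)=0$.

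*Step 3: identifying the limit.* Let $r\to\infty$ in (4.3), and then $j\to\infty$. This gives
$$\tfrac12\|y(s')-w\|^2-\tfrac12\|y(s)-w\|^2\le\int_s^{s'}\big(\eta V(w)-\eta V(y)+\langle a,y-w\rangle\big).$$
The inequality extends to all $w\in\mathcal C$ by convexity, on approaching $w$ along a segment from $\operatorname{ri}\mathcal C$. For $p\in\eta\,\partial V(w)$ we have $\eta V(w)-\eta V(y)\le-\langle p,y-w\rangle$. So (2.2) holds, and $y=y_a$. ∎

**Lemma 4.5** (Cost of reaching a point). *Let $J(a)=\frac1{4\eta}\int_0^\tau\|a\|^2$. Then $V(y_a(\tau))\le J(a)$. Conversely, for $u\in\mathcal C$ and all sufficiently large $\tau$, some $a$ has $y_a(\tau)=u$ and $J(a)=V(u)$.*

*Proof.* The first claim follows from $\eta\frac d{ds}V(y_a)=\langle a-\dot y_a,\dot y_a\rangle\le\|a\|^2/4$.

For the second, let $\xi$ solve $-\dot\xi\in\eta\,\partial V(\xi)$ with $\xi(0)=u$. For $0<v'<v$,
$$\tfrac{d}{ds}\tfrac12\|\xi\|^2\le-\eta V(\xi)\le-\eta v'\|\xi\|.$$
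Thus $\xi(\tau)=0$ for all large $\tau$, and Fact 2.1 gives $\int_0^\tau\|\dot\xi\|^2=\eta V(u)$. The reversed curve $y(s)=\xi(\tau-s)$ equals $y_a$ for $a=2\dot y$, and $J(a)=V(u)$. ∎

*Proof of Theorem 4.1.* Only the large deviation bounds remain. Run (1.1) from $X_0=0$. The rotated noises are still independent $\mathcal N(0,2\eta I_d)$ vectors. By Mogulskii's theorem [10, §5.1], the paths $S^r(s)=\int_0^sa^r$ satisfy a large deviation principle in the uniform norm, with speed $r$ and good rate function $J(\dot S)$.

Fix $b\in(0,\infty)$. By (4.2), for large $\tau$ the law of $X_N$ is within $O(e^{-br})$ of $\nu$ in total variation. Given $\tau$, a Chernoff bound provides $L$ such that the event $\mathcal E_r=\{\|a^r\|_{L^2}\le L\}$ fails with probability $O(e^{-br})$. On $\mathcal E_r$, uniform convergence of $S^r$ implies weak convergence of $a^r$, so Lemma 4.4 applies.

For the lower bound, take $u\in O\cap\mathcal C$ and $b>V(u)$. Choose $\tau$ large and $a$ as in Lemma 4.5, and put $S=\int_0^\cdot a$. There is $\kappa>0$ such that, for large $r$,
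$$\mathcal E_r\cap\{\|S^r-S\|_\infty<\kappa\}\subseteq\{X_N/r\in O\}.$$
Otherwise, a sequence of counterexamples with $\kappa\to0$ and $r\to\infty$ would contradict Lemma 4.4. Hence $\nu(rO)\ge e^{-r(V(u)+o(1))}-O(e^{-br})$.

For the upper bound, we may assume $\inf_FV>0$ and take $b<\inf_FV$. The set $\mathcal L=\{S:J(\dot S)\le b\}$ of paths from $0$ is compact. There is $\kappa>0$ such that, for large $r$,
$$\mathcal E_r\cap\{X_N/r\in F\}\subseteq\{\operatorname{dist}(S^r,\mathcal L)\ge\kappa\}.$$
Otherwise, Lemma 4.4 would produce an $a$ with $J(a)\le b$ and $y_a(\tau)\in F$, contradicting Lemma 4.5. Hence $\nu(rF)\le e^{-r(b-o(1))}$. Let $b\uparrow\inf_FV$. ∎

### 4.2 Tightness

For strongly convex $f$ and $\eta<2/M$, the distribution $\pi_\eta$ is sub-Gaussian [1, 23]. The next two examples show that at $\eta=2/M$ sub-exponential tails are the most one can guarantee, and that beyond $2/M$ even this fails.

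**Example 4.6** (Every norm occurs at the critical stepsize). Fix $0<m<M$ and a norm $\|\cdot\|_K$. Let $\psi$ be its $(M-m)$-smooth Moreau envelope. Then $f=\frac M2\|x\|^2-\psi$ is $m$-strongly convex and $M$-smooth. At $\eta=2/M$ we have $Tx=-x+\eta\nabla\psi(x)$, so $U=-I$ and
$$V(u)=\tfrac12\big(\psi_\infty(u)+\psi_\infty(-u)\big)=\|u\|_K.$$
Thus $\pi_\eta$ exists and has exponential tails of any prescribed symmetric convex shape.

**Example 4.7** (Heavy tails just beyond it). In dimension one, let $f(x)=x^2/\eta-\log(\ell^2+x^2)$. As $\ell\to\infty$, $f''\to2/\eta$ uniformly. So for large $\ell$, the potential is strongly convex and $\eta M$ is arbitrarily close to $2$. Here $Tx=-x+2\eta x/(\ell^2+x^2)$, and as $|x|\to\infty$,
$$\mathbb E[X_1^2\mid X_0=x]-x^2\to-2\eta,\qquad\mathbb E[X_1^4\mid X_0=x]-x^4=4\eta x^2+O(1).$$
The first relation gives a stationary distribution by Foster's criterion [19]. By the second, $\varphi=\max(x^4,B)$ satisfies $P\varphi\ge\varphi$ for large $B$, strictly near the origin. This contradicts stationarity if $\varphi$ is integrable. Hence $\pi_\eta$ has infinite fourth moment.

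## 5 Dimension-free concentration

Theorem 4.1 does not say where exponential decay begins. In this section we show that, for nonexpansive $T$, it begins just outside any bounded set that holds most of the mass.

**Theorem 5.1** (Borell's lemma without log-concavity). *Let $T$ be nonexpansive with stationary distribution $\nu$. Let $A$ be a compact set of diameter $\Delta$ with $p:=\nu(A)>2/3$, and define $q>0$ by $\Psi(-q)=(1-p)/p$. Then*
$$\mathbb P_{X\sim\nu}\big[\operatorname{dist}(X,A)>r\big]\le\exp\big(-0.499\,q^2r/\Delta\big)\qquad\forall r\ge0.$$

If $p\ge0.9$, then $q\ge1.22$. Taking $A$ to be a ball gives the statement in the introduction.

### 5.1 Proof

We use a Gaussian form of privacy amplification by iteration [4, 11], which is the discrete analogue of the isoperimetric Harnack inequality of [3]. A proof is included for completeness.

**Lemma 5.2** (Changing the starting point). *Let $s=\sqrt{2\eta n}$. For all $x,x'$ and Borel $A$,*
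$$P^n(x,A)\ge\Psi\big(\Psi^{-1}(P^n(x',A))-\|x-x'\|/s\big).$$

*Proof.* Run $X_t$ from $x$. From $Y_0=x'$, run $Y_{t+1}=TY_t+Z_t+b_t$ with $b_t=(TX_t-TY_t)/(n-t)$. By induction, $\|X_t-Y_t\|\le(1-t/n)\|x-x'\|$. Thus $X_n=Y_n$ and $\|b_t\|\le\|x-x'\|/n$.

Append an unused coordinate to each $Z_t$ and $b_t$ so that the last bound is an equality. The change of measure $\mathbb Q$ that makes the $Z_t+b_t$ independent centered Gaussians then has density $e^{-\mu\zeta-\mu^2/2}$. Here $\mu=\|x-x'\|/s$, and $\zeta$ is standard normal under $\mathbb P$. By the Neyman–Pearson lemma,
$$P^n(x',A)=\mathbb Q[X_n\in A]\le\Psi\big(\Psi^{-1}(P^n(x,A))+\mu\big).\qquad∎$$

*Proof of Theorem 5.1.* Write $\rho=\operatorname{dist}(\cdot,A)$ and $s=\sqrt{2\eta n}$, with $n$ chosen below. Stationarity gives $\int_AP^n(x,A^c)\,d\nu\le1-p$. So some $x'\in A$ has $P^n(x',A)\ge\Psi(q)$, and Lemma 5.2 yields
$$P^n(x,A)\ge\Psi\big(q-(\rho(x)+\Delta)/s\big)\qquad\forall x.$$

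Given $X_0=x$, the iterate $X_n$ is an $s$-Lipschitz function of a standard Gaussian vector. The Gaussian isoperimetric inequality therefore gives, for $r\ge0$,
$$\mathbb P[\rho(X_n)\le r\mid X_0=x]\ge\Psi\big(q+(r-\rho(x)-\Delta)/s\big).$$
That is, $\rho(X_n)$ is stochastically dominated by $(\rho(x)+\xi)_+$, where $\xi\sim\mathcal N(\Delta-qs,s^2)$.

Suppose $qs>\Delta$, and let $S_k$ be an independent random walk from $0$ with these increments. The update $\rho\mapsto(\rho+\xi)_+$ is monotone, so the domination can be iterated from stationarity. For every $k$, it shows that $\rho(X)$ is dominated by $\max(S_0,\dots,S_{k-1},\rho(X_0)+S_k)$. Since $S_k\to-\infty$, it is dominated by $\sup_kS_k$.

As in Kingman's bound [16], $e^{\theta S_k}$ is a martingale for $\theta=2(qs-\Delta)/s^2$. The maximal inequality gives $\mathbb P[\rho(X)>r]\le e^{-\theta r}$.

It remains to choose $n$. The best value of $s$ is $s_*=2\Delta/q$, and we must account for rounding. Since $A$ lies in a slab of width $\Delta$, the last noise increment alone forces
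$$\Psi(-q)\ge1-p\ge\Psi\big(-\Delta/(2\sqrt{2\eta})\big).$$
Hence $s_*^2/(2\eta)\ge16$. Taking $n=\lceil s_*^2/(2\eta)\rceil$ gives $\sqrt{16/17}\le s_*/s\le1$, and so
$$\theta=\frac{q^2}{2\Delta}\Big(1-(1-s_*/s)^2\Big)\ge0.499\,\frac{q^2}\Delta.\qquad∎$$

### 5.2 Tightness

**Example 5.3** (The constant cannot exceed $1/2$). Let $Tx=(x-\eta)_+$ on $\mathbb R$. This is the Langevin step for $f'(x)=\min(x/\eta,1)$, and $V(1)=1$. The stationary distribution is that of $Z+\max_{k\ge0}(\sqrt2B_{k\eta}-k\eta)$, where $B$ is a Brownian motion and $Z\sim\mathcal N(0,2\eta)$ is independent of it. As $\eta\to0$, it converges with all moments to the standard exponential distribution.

For $A=[0,\Delta]$, we thus have $p\to1-e^{-\Delta}$, and then $q^2/\Delta\to2$ as $\Delta\to\infty$. The true decay rate is $1$ by Theorem 4.1. So $0.499$ cannot be replaced by a constant above $1/2$.

**Example 5.4** (The Euclidean geometry is needed). Let $\sigma^2=2\eta(d-1)$ and
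$$T(x)=\big(0,x_1,\dots,x_{d-2},(x_{d-1}-2\sigma)_+\big).$$
This map is nonexpansive. At stationarity, the last coordinate has the law of $\sigma(\zeta-2)_++\sqrt{2\eta}\,\zeta'$, for independent standard normals $\zeta,\zeta'$. It is $O(\sqrt\eta)$ with probability $0.9$, yet exceeds $\sigma$ with probability at least $\Psi(-3)/2$.

So no dimension-free Borell inequality holds for slabs, although one holds for every log-concave measure. In particular, our results cannot be deduced from log-concavity of $\nu$.

## 6 Further extensions

### 6.1 Bounding the decay rate by the covariance

Applied to a ball around the mean, Theorem 5.1 gives a decay rate of order $(\operatorname{tr}\Sigma)^{-1/2}$, where $\Sigma$ is the covariance of $\nu$. Asymptotically, the trace can be replaced by the largest eigenvalue.

**Theorem 6.1** (Sharp covariance bound). *Assume (2.1) and that $\nu$ exists. Then*
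$$\lim_{r\to\infty}-\frac1r\log\mathbb P_{X\sim\nu}[\|X\|\ge r]=v\ge\|\Sigma\|_{\rm op}^{-1/2}.$$
*The constant $1$ in the lower bound is optimal.*

*Proof.* Optimality follows from Example 5.3. For the bound, fix $u\in\mathcal S$ with $V(u)<\infty$. Independently draw $X\sim\nu$, a Haar-distributed $g\in G$, and a uniform $\theta\in[0,1]$. Write $\mathbb E_X$ for expectation over $X$ alone. All moments of $X$ are finite by Lemma 4.3. Define
$$\beta=\langle Ugu,TX\rangle-\langle gu,X\rangle+h(gu,Ugu)\ge0,$$
$$Y_\theta=\langle gu,X-\mathbb EX\rangle+\theta(\beta-\mathbb E_X\beta).$$

Since $TX+Z\sim\nu$ and $Ug$ is Haar distributed, $Y_1$ plus an independent $\mathcal N(0,2\eta)$ variable has the law of $Y_0$. Also $\mathbb E\,TX=\mathbb EX$. Hence
$$\mathbb E\beta=\eta V(u),\qquad\mathbb EY_1^2-\mathbb EY_0^2=-2\eta,\qquad\mathbb EY_1^3-\mathbb EY_0^3=0.$$
Write the last two differences as integrals of derivatives in $\theta$. Using $\mathbb E_XY_\theta=0$, we obtain
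$$\mathbb E[\beta Y_\theta]=-\eta,\qquad\mathbb E[\beta Y_\theta^2]=\mathbb E\big[(\mathbb E_X\beta)(\mathbb E_XY_\theta^2)\big].$$

The variance $\mathbb E_XY_\theta^2$ is convex in $\theta$ and is at most $\|\Sigma\|_{\rm op}$ at both endpoints. So $\mathbb E[\beta Y_\theta^2]\le\eta V(u)\|\Sigma\|_{\rm op}$. Because $\beta\ge0$, Cauchy–Schwarz gives
$$\eta^2\le\mathbb E[\beta]\;\mathbb E[\beta Y_\theta^2]\le\eta^2V(u)^2\|\Sigma\|_{\rm op}.\qquad∎$$

We do not know whether decay at a rate of this order always begins within distance $O(\sqrt{\operatorname{tr}\Sigma})$ of the mean.

### 6.2 Concentration along the trajectory

**Theorem 6.2** (Concentration of every iterate). *In the setting of Theorem 5.1, suppose $X_0\in A$. Then for all $t$ and $r\ge0$,*
$$\mathbb P\big[\operatorname{dist}(X_t,A)>r+\Delta\big]\le p^{-1}\exp\big(-0.499\,q^2r/\Delta\big).$$

*Proof.* Run a second chain $X_t'$ with the same noise, started from $\nu$ conditioned on $A$. Nonexpansiveness gives $\|X_t-X_t'\|\le\Delta$. Stationarity shows that the law of $X_t'$ is at most $\nu/p$. Now apply Theorem 5.1. ∎

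## References

[1] J. M. Altschuler and K. Talwar. Concentration of the Langevin Algorithm's stationary distribution. arXiv:2212.12629, 2022.

[2] H. Attouch, Z. Chbani, and A. Moudafi. Recession operators and solvability of variational problems in reflexive Banach spaces. In *Calculus of Variations, Homogenization and Continuum Mechanics*, 1994.

[3] D. Bakry, I. Gentil, and M. Ledoux. On Harnack inequalities and optimal transportation. *Ann. Sc. Norm. Super. Pisa*, 2015.

[4] J. Bok, W. Su, and J. M. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.

[5] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[6] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[7] D. Burago, Y. Burago, and S. Ivanov. *A Course in Metric Geometry*. AMS, 2001.

[8] E. Cyffers, A. Bellet, and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. *ICML*, 2023.

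[9] C. M. Dafermos and M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. *J. Funct. Anal.*, 1973.

[10] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[11] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[12] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 1988.

[13] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

[14] T. Hofmann. The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.

[15] J. Hong, D. Jin, D. Sheng, and L. Sun. Numerically asymptotical preservation of the large deviations principles for invariant measures of Langevin equations. arXiv:2009.13336, 2020.

[16] J. F. C. Kingman. A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.*, 1964.

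[17] M. Ledoux. From concentration to isoperimetry: semigroup proofs. *Contemp. Math.* 545, 2011.

[18] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 1993.

[19] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2nd edition, 2009.

[20] E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. *Duke Math. J.*, 2010.

[21] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 2009.

[22] G. O. Roberts and R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 1996.

[23] S. S. Vempala and A. Wibisono. Rapid convergence of the Unadjusted Langevin Algorithm: isoperimetry suffices. arXiv:1903.08568v4.
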